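# Scale-Wise Learning Rates and Sharp Hybrid Regret Bounds for Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial semi-bandit algorithms that benefit from several kinds of easy environment without being told which one they face. With $d$ arms and actions of size at most $m$, the algorithm of Ito (NeurIPS 2021) combines a best-of-three-worlds guarantee with an adversarial bound whose leading term is $\sqrt{d\min\{L^*,Q_2,V_1\}\log T}$. Here $L^*$ is the optimal cumulative loss, $Q_2$ the quadratic variation, and $V_1$ the path-length. We give one anytime algorithm, valid for every action set, that improves these three terms to $\sqrt{dL^*\log(e+m)}$, $\sqrt{mQ_2\log(e+d/m)}$ and $\sqrt{dV_1\log(e+mT/V_1)}$. In particular, $m$ replaces $d$ in the quadratic-variation bound. We prove that the last two rates are minimax optimal, including their logarithms. The algorithm also attains the worst-case rate $O(\sqrt{mdT})$, the optimal rate for variation in every $\ell_q$ norm with $q\ge2$, and a variance-dependent best-of-three-worlds bound. When the losses are a sum of drift and noise, it pays the path-length rate only for the drift and the quadratic-variation rate only for the noise.

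## 1 Introduction

In a combinatorial semi-bandit, a player repeatedly selects a set of at most $m$ out of $d$ arms from a known family. It then suffers and observes the losses of the selected arms. The worst-case regret over $T$ rounds is of order $\sqrt{mdT}$ [2].

Two lines of research improve on the worst case. The first seeks *best-of-three-worlds* (BOTW) algorithms, which keep the adversarial rate, have logarithmic regret under i.i.d. losses, and degrade gradually when those losses are corrupted [24, 25]. The second seeks *data-dependent* bounds, in which $T$ is replaced by a measure of difficulty such as $L^*$, $Q_2$ or $V_1$ [9, 17, 21]. These quantities are defined in Table 2.

Ito [11] joined the two lines with a BOTW algorithm that also satisfies

$$R_T=O\Big(\sqrt{d\min\{L^*,Q_2,V_1\}\log T}+d\log T+d^2\Big).\tag{1}$$

Tsuchiya et al. [20] made the stochastic guarantee variance-dependent, but their adversarial bounds retain the factor $d\log T$. This factor comes from the log-barrier regularizer. For multi-armed bandits, other regularizers are known to be better for particular measures: Shannon entropy for $Q_2$ [4], and Tsallis entropy for the worst case [25]. This suggests letting the data choose the shape of the regularizer as well as its weight.

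### 1.1 Contributions of this work

Write $\log_+z=\log(e+z)$, and let $\lesssim$ hide universal constants. Our main result is that Algorithm 1 satisfies

$$R_T\lesssim\min\left\{\sqrt{dL^*\log_+m},\ \ \sqrt{\lambda_q\,m\,d^{1-2/q}\,Q_q(\ell-u)}+\sqrt{dV_1(u)\log_+\frac{mT}{V_1(u)}}\right\}+\Lambda\tag{2}$$

for every $q\in[2,\infty]$ and every split of the losses into a drift $u$ and a remainder $\ell-u$. The algorithm knows only the action set. Taking $u=0$ or $u=\ell$ gives the bounds in Table 1.

- **Quadratic variation.** The factor $d\log T$ in (1) becomes $m\log_+(d/m)$. For $q=\infty$ the leading term is $\sqrt{mdQ_\infty}$. Theorem 2 gives a matching lower bound for every $q\ge 2$.
- **Path-length.** The factor $\log T$ becomes $\log_+(mT/V_1)$. Theorem 3 shows that this factor is necessary.
- **Drift plus noise.** Suppose that the losses stay away from $0$ and $1$, all coordinates jump once at time $T/2$, and one coordinate per round is noisy. Each adversarial upper bound in Table 1 is then $\Omega(\sqrt{dT})$, whereas (2) gives $O(\sqrt{mT\log_+(d/m)}+\Lambda)$.
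- **Three worlds.** The worst-case regret is $O(\sqrt{mdT})$. The stochastic and corrupted bounds of [11] are retained, with variance dependence as in [20].

**Table 1: Leading terms of hybrid regret bounds.**

| Regime | Ito [11] | This work | Lower bound |
|---|---|---|---|
| Adv. | $\sqrt{mdT\log T}$ | $\sqrt{mdT}$ | matching [2] |
| Adv., $L^*$ | $\sqrt{dL^*\log T}$ | $\sqrt{dL^*\log_+m}$ | $\sqrt{dL^*}$ [8] |
| Adv., $Q_2$ | $\sqrt{dQ_2\log T}$ | $\sqrt{mQ_2\log_+(d/m)}$ | matching (Theorem 2) |
| Adv., $V_1$ | $\sqrt{dV_1\log T}$ | $\sqrt{dV_1\log_+(mT/V_1)}$ | matching (Theorem 3) |
| Sto. | $\mathcal R=dm\log T/\Delta$ | $\mathcal R=\sum_i(m\sigma_i^2/\Delta_i+1)\log T$ | |
| Sto. + Adv. | $\mathcal R+\sqrt{Cm\mathcal R}$ | $\mathcal R+\sqrt{Cm\mathcal R}$ | |

**Table 2: Definitions of parameters.** We abbreviate $Q_q=Q_q(\ell)$ and $V_1=V_1(\ell)$.

| Symbol | Definition |
|---|---|
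| $L^*$ | $\min_{a\in\mathcal A}\mathbf E\sum_t\ell_t^\top a$ |
| $Q_q(e)$ | $\mathbf E\sum_t\lVert e_t-\bar e\rVert_q^2$, where $\bar e=\frac1T\sum_te_t$ |
| $V_1(u)$ | $\mathbf E\sum_{t<T}\lVert u_t-u_{t+1}\rVert_1$ |
| $\lambda_q$ | $\min\{q/(q-2),\log_+(d/m)\}$, so $\lambda_2=\log_+(d/m)$ and $\lambda_\infty=1$ |
| $\Lambda$ | $d\log_+(mT/d)$ |

Bound (2) implies (1). If $T\le d$, then (1) is trivial because $R_T\le mT\le d^2$. Otherwise $\log_+m$, $\lambda_2$ and $\Lambda/d$ are $O(\log T)$, and $V_1\log_+(mT/V_1)\lesssim(V_1+1)\log T$.

The main new device is a regularizer with a bounded component for every arm and every probability scale $2^{-k}$. Only $O(m2^k)$ arms can occupy scale $k$ at one time, so adding curvature at that scale for all arms costs $O(m2^k)$ rather than $d$. Each prediction error adds curvature both for its own arm and for its whole scale. The first addition gives the stochastic bounds, and the second gives the improvement from $d$ to $m$.

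**Remark 1.** Our lower bounds use adaptive environments, which the model of [11] allows. We do not claim that the rates are optimal against oblivious environments, and we prove no lower bound for the factor $\log_+m$. Our numerical constants are much larger than those in [20]. The linear bandit results of [11] are not considered here.

## 2 Problem settings

### 2.1 Combinatorial semi-bandits

Let $\mathcal A\subseteq\{0,1\}^d$, $m=\max_{a\in\mathcal A}\|a\|_1$ and $\mathcal X=\operatorname{conv}\mathcal A$. Coordinates that are constant on $\mathcal A$ do not affect the regret, and we assume that they have been deleted. In round $t$ the environment fixes $\ell_t\in[0,1]^d$. The player then draws $a_t\in\mathcal A$ and observes $\ell_{ti}$ whenever $a_{ti}=1$. The regret is

$$R_T(a^*)=\mathbf E\sum_{t=1}^T\ell_t^\top(a_t-a^*),\qquad R_T=\max_{a^*\in\mathcal A}R_T(a^*).$$

Put $I^*=\{i:a_i^*=1\}$ and $J^*=[d]\setminus I^*$. The expectation $\mathbf E_t$ conditions on everything determined before $a_t$ is drawn, including $\ell_t$. We use the fact that $z\log_+(U/z)$ is nondecreasing in $z$, and give it the value $0$ at $z=0$.

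### 2.2 Assumptions regarding environments

**Adversarial regimes.** The loss $\ell_t$ may be any randomized function of past losses and actions. A *drift* is any sequence $u_t\in[0,1]^d$ such that $u_t$ is determined before $a_t$ is drawn. It may depend on $\ell_t$, and it appears only in the analysis.

**Stochastic regimes with adversarial corruptions.** Vectors $\ell'_t\in[0,1]^d$ are drawn i.i.d. with mean $\mu$ and coordinate variances $\sigma_i^2$. Before $a_t$ is drawn, the environment replaces $\ell'_t$ by $\ell_t$, subject to $\sum_t\|\ell_t-\ell'_t\|_\infty\le C$. The stochastic regime is the case $C=0$. As in [11], the minimizer $a^*$ of $\mu^\top a$ is assumed to be unique. Define

$$\Delta_i=\min\{\mu^\top(a-a^*):a\in\mathcal A,\ a_i\ne a_i^*\},\qquad\Delta=\min_i\Delta_i.$$

## 3 Related work

Gap-dependent semi-bandit bounds were proved by Kveton et al. [14], and data-dependent ones by Neu [17] and Wei and Luo [21]. Simultaneous stochastic and adversarial guarantees began with [6] and reached semi-bandits in [24]. The corruption model is from [16]. Recent semi-bandit work treats computation on matroids [7] and protection of a baseline [10]. The closest results to ours are [11, 20].

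More is known for multi-armed bandits, where $m=1$. Bubeck et al. [4] obtain the leading term $\sqrt{Q_2\log d}$ for known $Q_2$, against a lower bound of $\sqrt{Q_2}$ [8]. Theorem 2 closes this gap for adaptive environments. Nguyen et al. [18] obtain $\sqrt{Q_2\log d}$ and $\sqrt{d\min\{Q_\infty,L^*,T-L^*\}\log T}$ with two different algorithms, each having logarithmic stochastic regret. Zhang [22] obtains $O(\sqrt{dL^*}+d)$ together with logarithmic stochastic regret. We recover that leading term, with a larger additive term. The max-norm path-length bounds for multi-armed bandits in [5, 23] are not implied by our results.

Several of our ingredients have antecedents:

- Arm-wise learning rates are from [11, 12], and entropy in the variables $1-x_i$ is from [24].
- A small log-barrier is used for stability in [4].
- Increasing the regularizer in proportion to the stability cost follows stability-penalty matching [13, 18].
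- Predicting by the last observation is from [21]. In [5], arms are split into two groups by probability, with a different predictor for each.
- Reducing the sampling probability of rare arms to obtain a first-order bound goes back to [1] and is central to [22].

## 4 Combinatorial semi-bandits

### 4.1 Preliminary: existing techniques

**Convex decomposition.** By Carathéodory's theorem, every point of $\mathcal X$ is the mean of a distribution on at most $d+1$ actions.

**Optimistic follow the regularized leader.** We use the following form of the standard inequality [19; 11, Lemma 1]. Let $\hat\ell_t$ be loss estimates, $\hat L_t=\sum_{s\le t}\hat\ell_s$, and let $h_t$ be hint vectors. Let $\psi_t$ be convex regularizers with Bregman divergences $D_t$, and let $x'_t$ minimize $\hat L_{t-1}^\top x+\psi_t(x)$ over $\mathcal X$.

**Lemma 1.** *Suppose that $x_t\in\mathcal X$ and*

$$(\hat L_{t-1}+h_t+\nabla\psi_t(x_t))^\top(x-x_t)\ge0\quad\text{for all }x\in\mathcal X.\tag{3}$$

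*Then every $x^*\in\mathcal X$ satisfies $\sum_t\hat\ell_t^\top(x_t-x^*)\le\psi_1(x^*)-\psi_1(x'_1)+\sum_t(\mathrm{stab}_t+\mathrm{pen}_t)$, where*

$$\mathrm{stab}_t=(\hat\ell_t-h_t)^\top(x_t-x'_{t+1})-D_t(x'_{t+1},x_t),$$
$$\mathrm{pen}_t=(\psi_{t+1}-\psi_t)(x^*)-(\psi_{t+1}-\psi_t)(x'_{t+1}).$$

The proofs of this and all later statements are in Appendix A.

### 4.2 Proposed algorithm

**Cells.** For $k=0,1,\dots$, let $\theta_k$ be the continuous piecewise linear function on $(0,1]$ with knots $1,\frac12,\frac14,\dots$ and values $\theta_k(2^{-j})=\mathbf 1[j=k]$. These functions sum to one. A *cell* is a pair $(i,k)$ of an arm and a scale. It is *active* in round $t$ if $\theta_k(x_{ti})>0$, that is, if $2^{-k-1}<x_{ti}<2^{1-k}$. Let $\chi_{tik}$ indicate this event. Each arm has at most two active cells, and scale $k$ has at most $m2^{k+1}$.

**Bands.** Put $k_0=\lceil\log_2(d/m)\rceil$. Partition the scales into the *bands*

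$$\{0\},\{1\},\dots,\{k_0\}\quad\text{and}\quad\{k:2^n\le k-k_0<2^{n+1}\}\quad(n=0,1,\dots).$$

A band is active for arm $i$ if it contains a scale $k$ with $\chi_{tik}=1$. Let $g_{tik}$ be the latest loss of arm $i$ observed before round $t$ while the band of $k$ was active for that arm. If there is none, set $g_{tik}=0$. Separate predictors keep noise seen at high probabilities from affecting low probabilities. The doubling of the band lengths limits the cost of relearning a drift in each band.

**Modes.** In each round, every cell is in a mode $r_{tik}\in\{1,2\}$, which determines its hint $h_{tik}$ and its charge. Mode 2 is available only when $2^k\ge2d$.

| Mode | Hint | Charge |
|---|---|---|
| 1 (predict) | $g_{tik}$ | $\alpha^{(1)}_{tik}=\chi_{tik}(1-x_{ti})a_{ti}(\ell_{ti}-g_{tik})^2$ |
| 2 (sample less often) | $0$ | $\alpha^{(2)}_{tik}=\chi_{tik}\,x_{ti}\,\ell_t^\top a_t$ |

The charge incurred is $\alpha_{tik}=\alpha_{tik}^{(r_{tik})}\in[0,1]$. A cell uses the available mode in which it has incurred less total charge so far, with ties going to mode 1. The values $g_{tik}$ are updated in both modes.

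**Regularizer.** Let $b=336$, $\phi_0(z)=(1-z)\log(1-z)$, and $\phi_k(z)=\exp(-2^kz)$ for $k\ge1$. Starting from $\beta_{1ik}=b$, define

$$\psi_t(x)=\sum_{i=1}^d\Big(-b\log x_i+b\phi_0(x_i)+\sum_{k\ge0}(\beta_{tik}-b)\phi_k(x_i)\Big),\tag{4}$$

$$\gamma_{tik}=\frac{\alpha_{tik}}{\beta_{tik}},\qquad\beta_{t+1,ik}=\beta_{tik}+\gamma_{tik}+\frac1{m2^k}\sum_{j=1}^d\gamma_{tjk}.\tag{5}$$

At any time, only finitely many cells differ from their initial state.

**Choosing the marginals.** The appropriate hint depends on $x_t$, which in turn depends on the hint. We resolve this by putting $H_{ti}(z)=\sum_k\theta_k(z)h_{tik}$ and

$$x_t\in\arg\min_{x\in\mathcal X}\Big\{\hat L_{t-1}^\top x+\sum_i\int_0^{x_i}H_{ti}(z)\,dz+\psi_t(x)\Big\},\qquad h_{ti}=H_{ti}(x_{ti}).\tag{6}$$

This is a convex program, since $|H'_{ti}(z)|\le2/z\le b/z^2$ away from the knots. The set $\mathcal X$ meets $(0,1)^d$, and each coordinate of the regularizer has infinite slope at both endpoints. Hence $x_t$ and $x'_t$ lie in $(0,1)^d$. The first-order condition for (6) is exactly (3).

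**Sampling.** Take a distribution $p_t$ on $\mathcal A$ with mean $x_t$, and set

$$\varepsilon_{ti}=84\sum_{k:r_{tik}=2}\frac{\chi_{tik}}{\beta_{tik}},\qquad\rho_t(a)=\max_ia_i\varepsilon_{ti},\qquad\tilde p_t(a)=p_t(a)\big(1-\rho_t(a)+\bar\rho_t\big),\tag{7}$$

where $\bar\rho_t=\sum_ap_t(a)\rho_t(a)$. Since $\varepsilon_{ti}\le\frac12$, the weights $\tilde p_t$ form a distribution between $\frac12p_t$ and $\frac32p_t$. Its mean $y_t$ therefore satisfies

$$\tfrac12x_{ti}\le y_{ti}\le\tfrac32x_{ti},\qquad1-x_{ti}\le2(1-y_{ti}),\qquad\chi_{tik}y_{ti}\le3\cdot2^{-k}.\tag{8}$$

> **Algorithm 1: Scale-wise hybrid algorithm**
>
> For $t=1,2,\dots$:
> 1. Select the modes and compute $x_t,h_t$ by (6).
> 2. Compute $\tilde p_t$ by (7) and its mean $y_t$. Play $a_t\sim\tilde p_t$.
> 3. Set $\hat\ell_{ti}=h_{ti}+a_{ti}(\ell_{ti}-h_{ti})/y_{ti}$ for each $i$.
> 4. Record the charges, update the predictors, and apply (5).

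### 4.3 Regret analysis

The first two lemmas bound all per-round costs by the quantities $\gamma_{tik}$.

**Lemma 2.** $\ell_t^\top(y_t-x_t)+\mathbf E_t[\mathrm{stab}_t]\le168\,\mathbf E_t\sum_{i,k}\gamma_{tik}$.

**Lemma 3.** $\mathrm{pen}_t\le2\sum_{i,k}\gamma_{tik}$.

The two increments in (5) give two ways of summing these quantities. Put $d_k=\min\{d,m2^k\}$ and $S_{ik}=\sum_{t\le T}\alpha_{tik}$.

**Lemma 4.** *For every $k$ and all $c_1,\dots,c_d\in[0,1]$,*

$$\sum_{t,i}c_i\gamma_{tik}\le\min\Big\{\sum_i\sqrt{2c_iS_{ik}},\ \sqrt{2d_k\sum\nolimits_ic_iS_{ik}}\Big\}.$$

Let $\Gamma_{ik}=\min_r\mathbf E\sum_{t\le T}\alpha^{(r)}_{tik}$, where the minimum is over the available modes. Let $\pi_{ik}$ be the probability that $\chi_{tik}a_{ti}=1$ for some $t\le T$.

**Theorem 1.** *Let $v'_{ik},v''_{ik}\ge0$ be any numbers with $\Gamma_{ik}+\pi_{ik}\le v'_{ik}+v''_{ik}$. For every $a^*\in\mathcal A$, Algorithm 1 satisfies*

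$$R_T(a^*)\lesssim\sum_{i,k}\sqrt{v'_{ik}}+\sum_k\sqrt{d_k\sum\nolimits_iv''_{ik}}+|J^*|\log_+\frac{mT}d+d.$$

Different choices of $v'$ and $v''$ give the guarantees for the different regimes.

**Corollary 1 (Adversarial regimes).** *For every $T$, every $q\in[2,\infty]$ and every drift $u$, Algorithm 1 satisfies*

$$R_T\lesssim\sqrt{\lambda_q\,m\,d^{1-2/q}\,Q_q(\ell-u)}+\sqrt{dV_1(u)\log_+\frac{mT}{V_1(u)}}+\Lambda.\tag{9}$$

*With $\bar L=mT-L^*$, it also satisfies*

$$R_T\lesssim\sqrt{d\min\{L^*\log_+m,\ \bar L\log_+(mT/\bar L)\}}+\Lambda\qquad\text{and}\qquad R_T\lesssim\sqrt{mdT}.\tag{10}$$

Let $w(\mathcal A)=2m$ in general. If all actions have size $m$, let $w(\mathcal A)=2\min\{m,d-m\}$. If they are the bases of a matroid, let $w(\mathcal A)=2$.

**Corollary 2 (Stochastic regimes with adversarial corruptions).** *Algorithm 1 satisfies*

$$R_T(a^*)\lesssim G+\sqrt{Cm(G+d)}+|J^*|\log_+T+d,$$

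*where*

$$G=w(\mathcal A)\Big(\sum_{i\in J^*}\frac{\sigma_i^2\log_+T}{\Delta_i}+\sum_{i\in I^*}\frac1{\Delta_i}\Big).$$

Since $\Delta\le\Delta_i$ and $\Delta\le w(\mathcal A)$, this implies all three cases of [11, Corollary 2]. For matroids, it replaces the term $m\sqrt{\log T}/\Delta$ there by $\sum_{i\in I^*}1/\Delta_i$.

**Remark 2.** Theorem 1 of [11] also allows arbitrary external hints $\tilde h_t\in[0,1]^d$. These can be included as a third mode, identical to mode 1 with $\tilde h_{ti}$ in place of $g_{tik}$. The only change in the proof of Theorem 1 is that the coefficients $2$ and $1$ in (13) become $3$ and $2$. With $P_i=\mathbf E\sum_ta_{ti}(\ell_{ti}-\tilde h_{ti})^2$, Lemma 5(b,c) below then gives the additional guarantee $R_T\lesssim\sum_i\sqrt{P_i\log_+(T/P_i)}+d\log_+T$.

## 5 Lower bounds

Let $d=mK$ for an integer $K\ge2$, and let $\mathcal A$ consist of $K$ disjoint blocks of $m$ arms. The algorithms in this section may know $T$ and the variation budget.

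**Theorem 2.** *Let $q\in[2,\infty]$ and $2\lambda_qKd^{2/q}\le Q\le m^{2/q}T$. For every algorithm there is an environment with $Q_q\le Q$ and*

$$R_T\gtrsim\sqrt{\lambda_q\,m\,d^{1-2/q}\,Q}.$$

**Theorem 3.** *Let $6d\log_+(mT/V)\le V\le mT$. For every algorithm there is an environment with $V_1\le V$ and*

$$R_T\gtrsim\sqrt{dV\log_+(mT/V)}.$$

In Theorem 2, the lower bound absorbs $\Lambda$ once $Q\ge Kd^{2/q}\log_+^2(mT/d)$. In Theorem 3 it does so throughout the stated range, since

$$\Lambda\le d\log_+(mT/V)+d\log(V/d)\lesssim\sqrt{dV\log_+(mT/V)}.$$

In these ranges, Algorithm 1 is therefore minimax optimal up to a universal constant for all of these budgets at once.

## A Appendix

### A.1 Proof of Lemma 1

Let $F_t(x)=\hat L_{t-1}^\top x+\psi_t(x)$. By (3) at $x=x'_{t+1}$,

$$F_t(x'_{t+1})\ge F_t(x_t)+h_t^\top(x_t-x'_{t+1})+D_t(x'_{t+1},x_t).$$

Since $F_t(x_t)\ge F_t(x'_t)$, it follows that

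$$F_{t+1}(x'_{t+1})\ge F_t(x'_t)+\hat\ell_t^\top x_t-\mathrm{stab}_t+(\psi_{t+1}-\psi_t)(x'_{t+1}).$$

Sum over $t$ and use $F_{T+1}(x'_{T+1})\le F_{T+1}(x^*)$. ∎

### A.2 Proof of Lemma 2

Fix $t$ and $i$, and drop these indices. Let $\psi$ be the $i$-th summand of (4), with divergence $D$. Put $\delta=a(\ell-h)/y$, so that $|\delta|\le2a|\ell-h|/x\le 2/x$ by (8). The contribution of arm $i$ to $\mathrm{stab}_t$ is at most

$$\Sigma=\sup_{0<z<1}\{\delta(x-z)-D(z,x)\}.$$

*Suppose that a scale $k\ge1$ is active.* For $z\ge2x$, the log-barrier gives $\psi'(z)-\psi'(x)\ge b/(2x)\ge|\delta|$. We may therefore restrict the supremum to $z\le2x$. In that range $b/z^2\ge b/(4x^2)$. With $s=2^kx\in(\frac12,2)$, we also have

$$x^2\phi''_k(z)\ge s^2e^{-2s}\ge4e^{-4}\ge\tfrac1{14}.$$

Thus $\psi''\ge\beta_k/(14x^2)$ in the range, and

$$\Sigma\le7x^2\delta^2/\beta_k\le28\,a(\ell-h)^2/\beta_k.$$

*Suppose that scale $0$ is active.* Then $x>\frac12$, so $|\delta|\le4\le\beta_0$. The coefficient of $\phi_0$ in $\psi$ is $\beta_0$. Keep only this part of $D$ and maximize over $z<1$. The maximum is at $1-z=(1-x)e^{\delta/\beta_0}$, which gives

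$$\Sigma\le\beta_0(1-x)\big(e^{\delta/\beta_0}-1-\delta/\beta_0\big)\le(1-x)\delta^2/\beta_0\le16(1-x)a(\ell-h)^2/\beta_0.$$

By convexity, $(\ell-h)^2\le\sum_k\theta_k(x)(\ell-h_k)^2$. Also $\theta_k(x)\le2(1-x)$ for $k\ge1$. Taking the smallest of the bounds above over the active scales therefore gives

$$\Sigma\le56\sum_k\chi_k(1-x)a(\ell-h_k)^2/\beta_k.$$

A term in mode 1 equals $56\gamma_k$. A term in mode 2 has conditional expectation at most $56\chi_ky\ell/\beta_k\le84\chi_kx\ell/\beta_k$. Restoring the indices, we obtain

$$\mathbf E_t[\mathrm{stab}_t]\le56\,\mathbf E_t\sum_{(i,k):r_{tik}=1}\gamma_{tik}+\sum_i\varepsilon_{ti}x_{ti}\ell_{ti}.\tag{11}$$

From (7) we have $y_{ti}\le x_{ti}(1-\varepsilon_{ti}+\bar\rho_t)$ and $\bar\rho_t\le\sum_i\varepsilon_{ti}x_{ti}$. Using $\ell_t^\top x_t\le2\ell_t^\top y_t$, we get

$$\ell_t^\top(y_t-x_t)+\sum_i\varepsilon_{ti}x_{ti}\ell_{ti}\le2\ell_t^\top y_t\sum_i\varepsilon_{ti}x_{ti}=168\,\mathbf E_t\sum_{(i,k):r_{tik}=2}\gamma_{tik}.$$

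Adding this to (11) proves the lemma. ∎

### A.3 Proof of Lemma 3

For all $k\ge0$ and $z,z'\in[0,1]$, we have $\phi_k(z')-\phi_k(z)\le\min\{1,2^kz\}$. For $k\ge1$, the left side is at most $1-e^{-2^kz}$. For $k=0$, it is at most $-\phi_0(z)\le z$.

Apply the bound $1$ to the first increment in (5) and the bound $2^kz$ to the second. Since $\|x'_{t+1}\|_1\le m$,

$$\mathrm{pen}_t\le\sum_{i,k}\gamma_{tik}+\sum_k\frac{\sum_j\gamma_{tjk}}{m2^k}\sum_i2^kx'_{t+1,i}\le2\sum_{i,k}\gamma_{tik}.\qquad∎$$

### A.4 Proof of Lemma 4

For one cell, let $Z_t=\sum_{s\le t}\gamma_{sik}$. Then $\beta_{tik}\ge b+Z_{t-1}\ge Z_t$, so

$$Z_t^2-Z_{t-1}^2\le2Z_t\gamma_{tik}\le2\alpha_{tik}.$$

Hence $Z_T\le\sqrt{2S_{ik}}$. As $c_i\le\sqrt{c_i}$, this proves the first bound. Cauchy–Schwarz then gives the second bound with $d$ in place of $d_k$.

Now let $Z_t=\sum_{s\le t}\sum_ic_i\gamma_{sik}$. At most $m2^{k+1}$ cells are active at scale $k$, so $Z_t-Z_{t-1}\le m2^{k+1}/b$. By (5), $m2^k\beta_{tik}\ge m2^kb+Z_{t-1}\ge Z_t$ for every $i$. Therefore

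$$Z_t^2-Z_{t-1}^2\le2Z_t\sum_ic_i\gamma_{tik}\le2m2^k\sum_ic_i\alpha_{tik}.$$

Summing gives the second bound with $m2^k$ in place of $d_k$. ∎

### A.5 Proof of Theorem 1

Let $\eta=\min\{1,d/(mT)\}$ and $x^*=(1-\eta)a^*+\eta x'_1$. This point is deterministic, and $\sum_t\ell_t^\top(x^*-a^*)\le\eta mT\le d$. We have $x_i^*\ge\eta x'_{1i}$ on $J^*$ and $x_i^*\ge x'_{1i}$ on $I^*$. Together with the bound on $\phi_0$ in A.3, this yields

$$\psi_1(x^*)-\psi_1(x'_1)\le b|J^*|\log_+(mT/d)+bm.$$

Since $\mathbf E_t\hat\ell_t=\ell_t$ and $\mathbf E_ta_t=y_t$, Lemmas 1–3 give

$$R_T(a^*)\le170\,\mathbf E\sum_{t,i,k}\gamma_{tik}+b|J^*|\log_+(mT/d)+(b+1)d.\tag{12}$$

Next, every available mode $r$ satisfies

$$S_{ik}\le2\sum_t\alpha^{(r)}_{tik}+\mathbf 1[\chi_{tik}a_{ti}=1\text{ for some }t\le T].\tag{13}$$

This is clear if only mode 1 is available. Otherwise, each charge is at most $1$ and is added to the smaller of the two totals, so the totals never differ by more than $1$. This proves (13) when the indicator is $1$. When it is $0$, every mode-1 charge vanishes, so the cell stays in mode 1 and $S_{ik}=0$.

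It follows that $\mathbf ES_{ik}\le2(v'_{ik}+v''_{ik})$. For each $k$, put $c_i=v'_{ik}/(v'_{ik}+v''_{ik})$, with $0/0=0$. Apply the first bound of Lemma 4 with weights $c_i$ and the second with weights $1-c_i$. By Jensen's inequality,

$$\mathbf E\sum_{t,i}\gamma_{tik}\le2\sum_i\sqrt{v'_{ik}}+2\sqrt{d_k\sum\nolimits_iv''_{ik}}.$$

Substituting into (12) completes the proof. ∎

### A.6 Proof of Corollary 1

We need a lemma for summing over scales and a lemma on prediction errors. Let $\underline k$ denote the least scale in the band of $k$. Then $k/2\le\underline k\le k$, and

$$2^{-\underline k}\le(m/d)\,2^{-(k-k_0)/2}\qquad(k>k_0).\tag{14}$$

**Lemma 5.** *Suppose that $0\le v_k\le2^{-\underline k}U$ for all $k$.*

*(a) If $\sum_{k\in\mathcal B}v_k\le V$ for every band $\mathcal B$, then $\sum_k\sqrt{d_kv_k}\lesssim\sqrt{dV\log_+(mU/(dV))}$.*

*(b) If $\sum_kv_k\le V$, then $\sum_k\sqrt{v_k}\lesssim\sqrt{V\log_+(U/V)}$.*

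*(c) The numbers $f_k=\min\{1,2^{-\underline k}T\}$ satisfy $\sum_k\sqrt{d_k\,d\,f_k}\lesssim\Lambda$ and $\sum_k\sqrt{f_k}\lesssim\log_+T$.*

*Proof.* Assume $V>0$. For (a), the scales $k\le k_0$ contribute at most $\sum_{k\le k_0}\sqrt{m2^kV}\lesssim\sqrt{dV}$. Put $j_0=\lceil2\log_2(2+mU/(dV))\rceil$. For $j>j_0$, (14) gives $v_{k_0+j}\le2^{-(j-j_0)/2}V$, so these scales also contribute $O(\sqrt{dV})$. The remaining scales are covered by bands of distinct sizes $2^n\le j_0$. By Cauchy–Schwarz, each contributes at most $\sqrt{2^ndV}$. Their total is $O(\sqrt{j_0dV})$.

For (b), apply Cauchy–Schwarz to the scales up to $\lceil2\log_2(2+U/V)\rceil$. Since $v_k\le2^{-k/2}U$, the rest contribute $O(\sqrt V)$.

For the first part of (c), use the three ranges from (a) with $V=d$ and $U=dT$. Each of the $j_0$ middle terms is at most $d$. The second part follows from $f_k\le\min\{1,2^{-k/2}T\}$. ∎

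For a band $\mathcal B$ with least scale $j$, define

$$\chi^{\mathcal B}_{ti}=\max_{k\in\mathcal B}\chi_{tik},\qquad M_{i\mathcal B}=\sum_t\chi^{\mathcal B}_{ti}a_{ti}(\ell_{ti}-g_{tij})^2.$$

By (8), and because an arm has at most two active cells,

$$\chi^{\mathcal B}_{ti}y_{ti}\le3\cdot2^{-j},\quad\Gamma_{ik}\le3\cdot2^{-k}T,\quad\pi_{ik}\le3f_k,\quad\sum_{k\in\mathcal B}\Gamma_{ik}\le2\,\mathbf EM_{i\mathcal B}.\tag{15}$$

Fix a drift $u$. Put $e=\ell-u$ and $E_{i\mathcal B}=\mathbf E\sum_t\chi^{\mathcal B}_{ti}(e_{ti}-\bar e_i)^2$. The mean $\bar e$ may depend on future actions, so the next proof works with running means.

**Lemma 6.** $\mathbf EM_{i\mathcal B}\le28\cdot2^{-j}E_{i\mathcal B}+4\,\mathbf E\sum_{t<T}|u_{ti}-u_{t+1,i}|+6f_j$.

*Proof.* Number the rounds with $\chi^{\mathcal B}_{ti}=1$ as $s=1,\dots,n$, and write $\ell_s,u_s,e_s,a_s$ for the $i$-th coordinates in those rounds. Let $\nu_s$ be the mean of $e_1,\dots,e_s$, and let $W_s=\sum_{p\le s}(e_p-\nu_s)^2$. The identity $\sum_{p\le s'}(e_p-\nu_s)^2=W_{s'}+s'(\nu_s-\nu_{s'})^2$ gives

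$$(e_s-\nu_s)^2\le W_s-W_{s-1},\qquad s'(\nu_s-\nu_{s'})^2\le W_s-W_{s'}\quad(s'<s).\tag{16}$$

Apart from its first term, $M_{i\mathcal B}$ is the sum of $(\ell_s-\ell_{s'})^2$ over consecutive observed indices $s'<s$. Bound the first term, and each term with $s'<2^j$, by $1$. By (15), their expected number is at most $6f_j$. Every other term is at most

$$4\big(|u_s-u_{s'}|+(e_s-\nu_s)^2+(e_{s'}-\nu_{s'})^2+2^{-j}(W_s-W_{s'})\big).$$

These terms sum to at most

$$4\sum_{t<T}|u_{ti}-u_{t+1,i}|+8\sum_sa_s(e_s-\nu_s)^2+4\cdot2^{-j}W_n.$$

The value $e_s-\nu_s$ is determined before $a_s$ is drawn. Thus (15) and (16) give $\mathbf E\sum_sa_s(e_s-\nu_s)^2\le3\cdot2^{-j}\mathbf EW_n$. Finally, $W_n\le\sum_s(e_s-\bar e_i)^2$, because $\nu_n$ minimizes the sum of squared deviations. ∎

Put $\Gamma_k=\sum_i\Gamma_{ik}$. Theorem 1 with $v'=0$, together with Lemma 5(c), gives

$$R_T\lesssim\sum_k\sqrt{d_k\Gamma_k}+\Lambda.\tag{17}$$

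**Drift and noise.** Let $E_{\mathcal B}=\sum_iE_{i\mathcal B}$. By (15) and Lemma 6,

$$\sum_{k\in\mathcal B}\Gamma_k\le56\cdot2^{-j}E_{\mathcal B}+8V_1(u)+12df_j.$$

Split each $\Gamma_k$ into $\Gamma'_k+\Gamma''_k+\Gamma'''_k$ in proportion to these three terms. The sum of each part over a band is then at most the corresponding term.

By Lemma 5(c), $\Gamma'''$ contributes $O(\Lambda)$ to (17). Since $\Gamma''_k\le\Gamma_k\le3d2^{-k}T$, Lemma 5(a) bounds the contribution of $\Gamma''$ by the path-length term of (9).

It remains to treat $\Gamma'$. Put $\kappa=1-2/q$. Since $E_{\mathcal B}\le Q_2(e)\le d^\kappa Q_q(e)$, inequality (14) shows that the scales $k>k_0$ contribute $O(\sqrt{md^\kappa Q_q(e)})$.

The scales $k\le k_0$ are singleton bands. Let $\omega_k=2^{(k-k_0)\kappa/2}$, so that $\sum_{k\le k_0}\omega_k\lesssim\min\{k_0+1,1/\kappa\}\lesssim\lambda_q$. By Cauchy–Schwarz,

$$\sum_{k\le k_0}\sqrt{d_k\Gamma'_k}\lesssim\sum_{k\le k_0}\sqrt{mE_{\{k\}}}\lesssim\Big(m\lambda_q\,\mathbf E\sum_t\sum_{i,\,k\le k_0}\frac{\chi_{tik}(e_{ti}-\bar e_i)^2}{\omega_k}\Big)^{1/2}.$$

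For $q=2$, the innermost sum is at most $2\|e_t-\bar e\|_2^2$. For $q>2$, apply Hölder's inequality over the active cells with exponents $q/2$ and $1/\kappa$. This bounds the innermost sum by

$$2\|e_t-\bar e\|_q^2\Big(\sum_{k\le k_0}m2^{k+1}2^{(k_0-k)/2}\Big)^\kappa\lesssim d^\kappa\|e_t-\bar e\|_q^2,$$

where we used $m2^{k_0}\le2d$. This proves (9).

**Small losses.** Let $L=\mathbf E\sum_t\ell_t^\top a_t=L^*+R_T$. We have $(\ell-g)^2\le\ell+g$, and each observation serves as the prediction in at most one term of $M_{i\mathcal B}$. Hence $M_{i\mathcal B}\le2\sum_ta_{ti}\ell_{ti}$, and $\sum_{k\in\mathcal B}\Gamma_k\le4L$.

If $2^k\ge2d$, mode 2 gives $\Gamma_k\le2d2^{-k}L$. Otherwise $\Gamma_k\le4L\le8d2^{-k}L$. With (15), we can apply Lemma 5(a) with $V=4L$ and $U=8d\min\{L,T\}$:

$$R_T\lesssim\sqrt{dL\log_+(m\min\{1,T/L\})}+\Lambda.$$

If $L\le2L^*$, the first-order bound follows. If $L\le d$, then $R_T\le L\le\Lambda$. In the remaining case $d<L<2R_T$, so $L\lesssim\sqrt{L\Lambda}+\Lambda$ and $R_T\le L\lesssim\Lambda$.

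**Large losses.** We may assume that $R_T\ge0$, so $L\ge L^*$. The inequality $(\ell-g)^2\le(1-\ell)+(1-g)$ gives $M_{i\mathcal B}\le1+2\sum_ta_{ti}(1-\ell_{ti})$. Lemma 5(a) with $V=4\bar L+2d$ and $U=3dT$ now gives the bound in terms of $\bar L$.

**Worst case.** If $mT\ge d$, take $u=0$ and $q=\infty$ in (9), and use $Q_\infty\le T$ and $\Lambda\lesssim\sqrt{mdT}$. Otherwise $R_T\le mT\le\sqrt{mdT}$. ∎

### A.7 Proof of Corollary 2

Put $N_i=\mathbf E\sum_t|a_{ti}-a_i^*|$ and $c_t=\|\ell_t-\ell'_t\|_\infty$. We first choose $v'$ and $v''$ in Theorem 1.

**Arms in $I^*$.** By (8),

$$\Gamma_{ik}\le3\cdot2^{-k}\,\mathbf E\sum_t(1-x_{ti})\le6\cdot2^{-k}N_i.$$

An active scale $k\ge2$ has $1-x_{ti}\ge\frac12$, so likewise $\pi_{ik}\le12\cdot2^{-k}N_i$ for $k\ge2$. Assign $\Gamma_{ik}+\pi_{ik}$ to $v'_{ik}$. The arm contributes $O(\sqrt{N_i}+1)$.

**Arms in $J^*$.** Expanding each difference of consecutive observations around $\mu_i$ gives

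$$\mathbf EM_{i\mathcal B}\le4\,\mathbf E\sum_t\chi^{\mathcal B}_{ti}a_{ti}(\ell_{ti}-\mu_i)^2+3f_j\le8\sigma_i^2N_{i\mathcal B}+8C_{i\mathcal B}+3f_j,$$

where $N_{i\mathcal B}=\mathbf E\sum_t\chi^{\mathcal B}_{ti}a_{ti}$ and $C_{i\mathcal B}=\mathbf E\sum_t\chi^{\mathcal B}_{ti}a_{ti}c_t$. The second inequality uses $(\ell_{ti}-\mu_i)^2\le2(\ell'_{ti}-\mu_i)^2+2c_t$ and the independence of $\ell'_t$ from $(x_t,a_t)$. From the definitions and (15),

$$N_{i\mathcal B}\le3\cdot2^{-j}T,\quad\sum_{\mathcal B}N_{i\mathcal B}\le2N_i,\quad C_{i\mathcal B}\le3\cdot2^{-j}C,\quad\sum_iC_{i\mathcal B}\le mC.$$

Split each $\Gamma_{ik}$ in proportion to the three terms that bound $\mathbf EM_{i\mathcal B}$.

- Assign the variance part to $v'$. By Lemma 5(b), it contributes $O(\sigma_i\sqrt{N_i\log_+(T/N_i)})$, which is $O(\sigma_i\sqrt{(N_i+1)\log_+T})$.
- Assign the corruption part to $v''$. By Lemma 5(a) with $V=16mC$ and $U=48dC$, all arms together contribute $O(\sqrt{mdC})$.
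- Assign the third part and $\pi_{ik}$ to $v'$. By Lemma 5(c), they contribute $O(\log_+T)$.

Theorem 1 now gives

$$R_T(a^*)\lesssim\sum_{i\in J^*}\sigma_i\sqrt{N_i\log_+T}+\sum_{i\in I^*}\sqrt{N_i}+\sqrt{mdC}+|J^*|\log_+T+d.\tag{18}$$

**Self-bounding.** We finish with the argument of [11, 24, 25]. Every $a\in\mathcal A$ satisfies

$$w(\mathcal A)\,\mu^\top(a-a^*)\ge\sum_i\Delta_i|a_i-a_i^*|.\tag{19}$$

In the general and equal-size cases, at most $w(\mathcal A)$ terms on the right are nonzero, and each is at most $\mu^\top(a-a^*)$. For a matroid, let $I$ be the support of $a$. Brualdi's exchange theorem [3] gives a bijection $\varphi:I^*\setminus I\to I\setminus I^*$ such that every $(I^*\setminus\{i\})\cup\{\varphi(i)\}$ is a basis. Thus $\mu_{\varphi(i)}-\mu_i\ge(\Delta_i+\Delta_{\varphi(i)})/2$, and summing proves (19).

Since $\|a_t-a^*\|_1\le2m$, inequality (19) implies

$$\sum_i\Delta_iN_i\le w(\mathcal A)\big(R_T(a^*)+2mC\big).$$

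By Cauchy–Schwarz, the two sums in (18) total at most $\sqrt{G(R_T(a^*)+2mC)}$. Solving for $R_T(a^*)$ proves the corollary. ∎

### A.8 Proof of Theorem 2

In both lower bounds, all arms in a block have the same loss. The game is thus a $K$-armed bandit whose regret is multiplied by $m$. For $0\le\epsilon\le\frac14$, we use

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\epsilon)\,\|\,\mathrm{Ber}(\tfrac12-\epsilon)\big)=2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2.\tag{20}$$

**Construction.** Put $\kappa=1-2/q$ and $n=\min\{\lfloor\log_2K\rfloor,\lceil1/\kappa\rceil\}$, with $1/0=\infty$. Then $\lambda_q/2\le n\le2\lambda_q$. The environment runs $n$ stages of a knockout tournament among the blocks, with a fixed bracket. For $j=0,\dots,n-1$, set

$$K_j=2^{\lfloor\log_2K\rfloor-j},\quad\nu_j=\Big\lfloor\frac Q{nK_j(mK_j)^{2/q}}\Big\rfloor\ge1,\quad T_j=K_j\nu_j,\quad\epsilon_j=\frac1{48\sqrt{\nu_j}}.$$

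Stage $j$ lasts $T_j$ rounds, and its $K_j$ surviving blocks are arranged in pairs. The assumption on $Q$ ensures that $\sum_jT_j\le T$.

Each pair position $P$ has an independent uniform sign $\xi_P$. The first member of the pair survives if $\xi_P=1$, and the second survives otherwise. The position also has its own tape $\zeta_{P,1},\zeta_{P,2},\dots\in\{\pm1\}$, which is i.i.d. with mean $2\epsilon_j\xi_P$ given the signs.

Call $\frac12$ minus the loss the *gain*. If the pair has been played $s<4\nu_j$ times in this stage, its two members have gains $\zeta_{P,s+1}/2$ and $-\zeta_{P,s+1}/2$. After $4\nu_j$ plays, the pair is *retired* for the rest of the stage and both gains are zero. All other gains, including those after the last stage, are zero. On every realization,

$$\sum_t\|\ell_t-\bar\ell\|_q^2\le4\sum_t\|\ell_t-\tfrac12\mathbf 1\|_q^2\le\sum_jT_j(mK_j)^{2/q}\le Q.$$

**The comparator's gain.** Choose the comparator uniformly among the final survivors. Its pair position in stage $j$ is determined by the later signs and this final choice. That position is therefore uniform and independent of all play through stage $j$.

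At most $T_j/(4\nu_j)=K_j/4$ of the $K_j/2$ pairs retire. The winner of an unretired pair has conditional expected gain $\epsilon_j$, since its current tape symbol has not been read. The comparator's expected gain in stage $j$ is thus at least $\epsilon_jT_j/2$.

**The player's gain.** Whether the $(s+1)$-st play of $P$ occurs, and which member it selects, depend only on $\zeta_{P,1},\dots,\zeta_{P,s}$ and on variables independent of $(\xi_P,\zeta_P)$. Its expected gain is therefore at most

$$\epsilon_j\,\mathbf E\big|\mathbf E[\xi_P\mid\zeta_{P,1},\dots,\zeta_{P,s}]\big|.$$

The last expectation is the total variation distance between the two conditional laws of these $s$ symbols. By Pinsker's inequality and (20), it is at most $\epsilon_j\sqrt{8s}\le\frac18$. There are $(K_j/2)\cdot4\nu_j=2T_j$ choices of $(P,s)$, so the player's expected gain in the stage is at most $\epsilon_jT_j/4$.

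**Conclusion.** Averaged over the construction, the regret is at least

$$\sum_j\frac{m\epsilon_jT_j}4=\sum_j\frac{mK_j\sqrt{\nu_j}}{192}\gtrsim\sum_j\sqrt{\frac{m(mK_j)^\kappa Q}n}\gtrsim\sqrt{n\,m\,d^\kappa Q}.$$

The last step uses $mK_j\ge2^{-n}d$ and $n\kappa\le2$. Some fixed choice of the signs and the comparator attains at least this average. ∎

### A.9 Proof of Theorem 3

We combine the device of resampling a loss only after it has been observed [5] with the standard change-of-measure method [15, Chapters 15–16]. Put

$$n=\lfloor V/(2m)\rfloor,\qquad\epsilon^2=\frac{K\log(T/n)}{32n}.$$

Then $V/(4m)\le n\le T/2$ and $\frac12\log_+(mT/V)\le\log(T/n)\le3\log_+(mT/V)$. The assumption on $V$ therefore gives $\epsilon\le\frac14$.

Block $1$ always has loss $\frac12$. Every other block holds a Bernoulli loss that is resampled only after the block is played. Once these blocks have been played $n$ times in total, all losses are frozen at $\frac12$. The path-length is at most $mn+d\le V$ on every realization.

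Under $\mathbf P_0$, all the Bernoulli means are $\frac12+\epsilon$. Under $\mathbf P_j$, for $j\ge2$, the mean of block $j$ is changed to $\frac12-\epsilon$. Before the freeze, each current Bernoulli loss is unread, so it has its prescribed mean given the player's observations.

Let $N_j$ count the plays of block $j$ up to the freeze, and let $N=\sum_{j\ge2}N_j\le n$. Under $\mathbf P_0$, the regret against block $1$ is $m\epsilon\,\mathbf E_0N$. If $\mathbf E_0N\ge n/2$, this is at least $m\epsilon n/2$.

Otherwise, the event $\mathcal E=\{N<n\}$ has $\mathbf P_0(\mathcal E)\ge\frac12$, and some $j\ge2$ has $\mathbf E_0N_j\le n/K$. By the chain rule and (20), the divergence between the laws of the player's history under $\mathbf P_0$ and $\mathbf P_j$ is at most $16\epsilon^2n/K=\frac12\log(T/n)$. Data processing gives

$$\tfrac12\log\frac1{\mathbf P_j(\mathcal E)}-\log2\le\tfrac12\log\frac Tn,$$

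so $\mathbf P_j(\mathcal E)\ge n/(4T)$.

Under $\mathbf P_j$, the conditional expected regret against block $j$ is nonnegative in every round. It equals $m\epsilon$ whenever block $1$ is played before the freeze. On $\mathcal E$ there are at least $T-n\ge T/2$ such rounds, so the regret is at least $m\epsilon n/8$.

In either case, one of the environments has

$$R_T\ge\frac{m\epsilon n}8\gtrsim\sqrt{dV\log_+(mT/V)}.\qquad∎$$
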